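# Trading Attention Heads for Chain of Thought in Word RAM Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Chain-of-thought (CoT) transformers with unique hard attention can run any Word RAM algorithm with polylogarithmic overhead. The known constructions, however, use logarithmically many heads or layers, because an address written as many tokens must be collected into one query. This raises the question: *what does random access cost a transformer with $L$ layers and $H$ heads?* We determine the cost up to polylogarithmic factors. Let $L\ge2$ and $D=(H+1)^{L-1}$. Over a vocabulary of size $V$, a memory of $S$ cells can be simulated with $\tilde O(1+S^{1/D}/V)$ tokens per step, at fixed precision and polylogarithmic width. No choice of width, precision, or positional encoding does better. We prove this first for interactive programs and then, at fixed depth, for an ordinary decision problem. For fixed $L$, $H$, and $V$, following $k$ pointers through a table of size $N$ takes $\tilde\Theta(\min\{kN^{1/D},N\})$ tokens, although a Word RAM needs only $O(k\log N)$ steps. A fixed architecture therefore has polynomial overhead. Over a fixed vocabulary, polylogarithmic overhead becomes possible at $D=\Theta(\log S/\log\log S)$.

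## 1 Introduction

Attention is often described as random-access memory: a query names an address, and a head returns what is stored there. Y. Li et al. (2026) turned this description into a theorem. They showed that CoT transformers can execute programs for the **Word RAM**, the machine on which textbook algorithms are analyzed, with polylogarithmically many tokens per instruction.

The description assumes, however, that the query is already in place. An address has $w=\Theta(\log(n+t))$ bits, where $n$ is the input length and $t$ the running time, while a token has only $O(1)$ bits. For unique hard attention transformers (UHATs), Y. Li et al. collect the bits with $\Theta(w)$ heads, and argue informally that this many are needed. Brösamle (2026) instead uses $O(1)$ heads and $O(w)$ layers. Neither construction covers the usual setting in which both numbers are fixed. One might expect a longer CoT to make up the difference cheaply, for example by descending a search tree one bit at a time. This paper asks: *how much CoT does a missing head or layer cost?*

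Existing lower bounds do not answer this. The linear CoT bounds for parity and multiplication (Amiri et al., 2025; Baliga and Kim, 2026) concern problems on which a Word RAM must also read the whole input. The one-layer bounds for $k$-fold composition (Peng et al., 2024; Sanford et al., 2024; Barceló et al., 2025) are of order $k$, again the cost on a Word RAM. When an address is a single token, one layer can look it up with no CoT at all (Kozachinskiy et al., 2026). On the constructive side, Q. Li and Wang (2026) simulate space-$s$ Turing machines on constant bit-size transformers with overhead $s^{O(1/(HL))}$. That result concerns sequential rather than random access.

We show that the answer is governed by

$$D=(H+1)^{L-1},$$

the number of positions whose contents can be routed into a last-layer query. In a stretch of $m$ tokens over a vocabulary of size $V$, each of these positions contributes its location and its token, which is $\log(mV)$ bits. Naming one of $S$ cells should thus require $(mV)^D\approx S$. We prove that this count is achievable, and that it cannot be beaten even when the cost is amortized over many accesses.

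**Contributions.** Our results, summarized in Table 1, are as follows.

1. **A simulation for every architecture (§3).** For all $L$ and $H$, a fixed-precision UHAT simulates a space-$S$ Word RAM with $O(w^2+wS^{1/D}/V)$ tokens per step. Overhead $O(w^2)$ thus needs only $w^{\varepsilon}$ heads at fixed depth, or one head at depth $\lceil\log w\rceil+1$.
2. **A matching bound for interactive programs (§5).** Storing $N$ bits and then answering $N$ lookups takes $\tilde\Omega(N^{1+1/D}/V)$ tokens, for all $L\ge2$ and $H$.
3. **A matching bound without interaction (§6).** At fixed depth, following $k$ pointers takes $\tilde\Omega(N^{1/D}/V)$ tokens *per pointer*, until the total approaches the size of the table. This holds even with sampled decoding and bounded error.

**Table 1.** Word RAM simulation by UHATs over a fixed vocabulary.

| Setting | Layers | Heads | Overhead/step | Result |
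|---|---|---|---|---|
| Many heads | $O(1)$ | $O(w)$ | $O(w^2)$; $O(w)$ without $\times,\div,\bmod$ | Y. Li et al. (2026) |
| Many layers | $O(w)$ | $O(1)$ | $O(w)$ | Brösamle (2026) |
| Few heads | fixed $L\ge2$ | $\lceil w^{1/(L-1)}\rceil$ | $O(w^2)$ | Cor. 1 |
| One head | $\lceil\log w\rceil+1$ | $1$ | $O(w^2)$ | Cor. 1 |
| General | $L\ge2$ | $H$ | $\tilde\Theta(S^{1/D})$ | Thms. 1–3 |

## 2 Preliminaries

Logarithms are base 2, and tildes hide polylogarithmic factors.

### 2.1 The Word RAM Computational Model

We use the Word RAM of Y. Li et al. (2026), with binary input, in the following form. The machine has a state of $O(w)$ bits, initially zero, and cells of $w$ bits with addresses $0,\dots,S-1$. We call $S$ its **space** and assume $2\le S\le2^{O(w)}$. The first $n$ cells initially hold one input bit each, and the others hold zero.

In each **step**, a fan-in-two Boolean circuit, the **controller**, receives the state and the last word read. It produces a new state, an address, a write flag, and a word. If the flag is set, the word is written to the address. The addressed cell is then read.

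We write $\kappa$ for the size of the controller and assume $w\le\kappa\le\mathrm{poly}(w)$. Each line of a program in the grammar of Y. Li et al. takes $O(1)$ such steps, and schoolbook arithmetic gives $\kappa=O(w^2)$. By keeping its written cells in a binary trie, any program can be made to use space $O(n+tw)$, at the cost of a factor $O(w)$ in time.

An **interactive** program starts with no stored input. In any step it may print a bit, or request an input bit, which the controller receives in the next step.

### 2.2 Transformers

An **$(L,H,V)$-UHAT** has a vocabulary $\Gamma\supseteq\{0,1\}$ of size $V$. On a transcript $z_1z_2\cdots$, it computes $h_i^0=e(z_i,i)$ and

$$h_i^\ell=f^\ell\big(h_i^{\ell-1},h_{j_1}^{\ell-1},\dots,h_{j_H}^{\ell-1}\big),\qquad \ell=1,\dots,L.$$

Here $j_\eta$ is the rightmost $j\le i$ maximizing $\mathrm{score}^\ell_\eta(h_i^{\ell-1},h_j^{\ell-1})$. Under greedy decoding, the next token is a function of $h_i^L$. Under sampled decoding, it is a function of $h_i^L$ and a fresh random seed.

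In our lower bounds, all of these maps are arbitrary and may depend on the problem size. Width, precision, and positional encodings are therefore unrestricted.

**CoT.** A transformer computes a bit $y$ within $T$ CoT steps if, following the input, it generates at most $T$ tokens, ending with an output delimiter, $y$, and an end marker.

For interactive programs, the transcript starts with a single token $0$. Whenever the model emits the token $\mathtt{?}$, the following token is the next input bit. The tokens $\mathtt{out}_0$ and $\mathtt{out}_1$ print a bit. The model simulates a program if it makes the same requests and prints the same bits in the same order. It may emit any other tokens in between.

### 2.3 Record Representation

We describe activations by where they came from, following the normal form of Hao et al. (2022). A **level-0 record** is a pair $(i,z)$ of a position and a token. A **level-$\ell$ record** is a tuple $(q,\alpha_1,\dots,\alpha_H)$ of level-$(\ell-1)$ records, and its position is that of $q$. Every record determines an activation through $e,f^1,\dots,f^\ell$.

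On a given transcript, position $i$ has the records

$$R_i^0=(i,z_i),\qquad R_i^\ell=\big(R_i^{\ell-1},R_{j_1}^{\ell-1},\dots,R_{j_H}^{\ell-1}\big).$$

We say that these records **occur**.

A **layer-$\ell$ query** is a pair $(q,\eta)$ of a level-$(\ell-1)$ record and a head. It ranks all level-$(\ell-1)$ records by score, then by position, and then in a fixed arbitrary order. Position $i$ **issues** the queries $(R_i^{\ell-1},\eta)$, and each selects the highest-ranked record occurring at a position $j\le i$.

Exactly $(\tau V)^{(H+1)^\ell}$ level-$\ell$ records mention only positions up to $\tau$. For $\ell<L$, this is at most $(\tau V)^D$.

## 3 Simulating Word RAMs with Few Heads

**The transformer model.** The construction uses fixed-precision saturating arithmetic, dot-product scores, and greedy decoding. The maps $e$ and $f^\ell$ are constant-depth ReLU networks of size $\mathrm{poly}(w)$, where $e$ receives binary codes of the token and the position. As in the polylogarithmic-width construction of Y. Li et al. (2026), the parameters depend on $n$ and $t$.

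**Representation of addresses.** We split an address into $D$ digits. Each digit is written as a **ruler**: a run of positions of which exactly one holds a nonzero token, the **marker**. The marker's token stores about $\log V$ bits of the digit, and its location stores the rest. A head that finds the marker therefore learns the whole digit.

**Theorem 1 (Simulating Word RAMs with $L$ layers and $H$ heads).** *Let $M$ be a Word RAM decision program or interactive program with word size $w$, space $S$, and controller size $\kappa$. For all $L,H\ge1$ and $V\ge7$, there is an $(L,H,V)$-UHAT of the above form that simulates $t$ steps of $M$ using*

$$t\cdot O\big(\kappa+wS^{1/D}/V\big)$$

*CoT steps.*

*Proof sketch.* Each step of $M$ becomes a round of tokens with a fixed layout. The round first evaluates the controller gate by gate, as in the circuit simulation of Z. Li et al. (2024). It then expands each address digit into a ruler of length $O(1+S^{1/D}/V)$.

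In each of the first $L-1$ layers, a marker attends to $H$ earlier markers and merges their digits with its own. After these layers, the markers of the last digit know all $(H+1)^{L-1}$ digits.

The round contains a copy of the last ruler for every bit to be written or read. In layer $L$, a write marker uses the assembled address as its key, and a read marker uses it as its query. Rightmost tie-breaking returns the latest write. The full proof is in App. A. ∎

**Corollary 1.** *Over a vocabulary of size $7$, $t$ steps of any Word RAM program with $\kappa=O(w^2)$ can be simulated:*

1. *with any $L$ and $H$, using $\tilde O\big(t(n+t)^{1/D}\big)$ CoT steps;*
2. *with any $L\ge2$ and $H=\lceil w^{1/(L-1)}\rceil$, using $O(tw^2)$ CoT steps;*
3. *with $H=1$ and $L=\lceil\log w\rceil+1$, using $O(tw^2)$ CoT steps.*

*Proof.* For (1), first reduce the space to $O(n+tw)$. In (2) and (3) we have $D\ge w$, so $S^{1/D}=O(1)$. ∎

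## 4 Towards a Matching Lower Bound: Bottlenecks and Plan

Writing digits in unary looks wasteful. To show that nothing better is possible, we must overcome two difficulties.

**Bottleneck: A head searches the whole transcript.** We cannot just count the positions that a run attends to, since one well-chosen position suffices for a lookup. Instead, we count the queries that a window of $m$ positions could issue *over all of its possible contents*. There are $V^m$ contents, but only about $(mV)^D$ queries.

**Lemma 1 (Reachable queries).** *Fix a prefix $z_1\cdots z_p$ with $p\ge1$, and a window of positions $p+1,\dots,p+m$. Suppose each layer-$\ell$ query positioned in the window is given a list of at most $m^{(H+1)^{\ell-1}}$ records that includes its highest-ranked record in the prefix. Define*

$$A_0=\{p+1,\dots,p+m\}\times\Gamma,$$

$$A_\ell=\big\{(q,\alpha_1,\dots,\alpha_H): q\in A_{\ell-1},\ \alpha_\eta\in A_{\ell-1}\cup\mathrm{list}(q,\eta)\big\}.$$

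*Call $(q,\eta)$ **reachable** if $q\in A_\ell$ for some $\ell<L$. Then there are at most $H(2mV)^D$ reachable queries. However the window is filled, it issues only reachable queries.*

The proof is in App. B. For interactive programs this lemma suffices, because an adversary can wait and ask for a cell that the window cannot reach (§5).

**Bottleneck: The input is visible from the start.** In an ordinary decision problem there is no such adversary. The input positions attend to one another, and the CoT might use their activations to fetch data before it is needed. In §6 we remove this possibility by fixing one percent of the input, after which *every possible query* depends on only a few input cells. Lemma 1 then confines each window to a small part of the input, which a random pointer is likely to leave.

## 5 Lower Bounds for Interactive Programs

For $N$ a power of two, let $\mathrm{Recall}_N$ be the following interactive program. It reads a string $x\in\{0,1\}^N$. Then, $N$ times, it reads a $(\log N)$-bit address $a$ and prints $x_a$. It uses space $O(N)$ and time $t=\Theta(N\log N)$, which is linear in the length of its input.

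**Theorem 2 (Interactive lower bound).** *Every greedy $(L,H,V)$-UHAT that simulates $\mathrm{Recall}_N$ has, on some input, a transcript of length at least $Ng$, where*

$$g=\frac1{2V}\left(\frac{N}{2HD\log(N^2V)}\right)^{1/D}.$$

The argument is modeled on Hennie's (1966) lower bounds for on-line Turing machines. Reachable queries play the role of the tape cells near the heads.

*Proof.* We may assume $g>1$. Let $m=\lceil g\rceil-1$ and $\tau=N^2$, and suppose every transcript is shorter than $Ng$. Since $g\le N/4$, all positions considered below are at most $\tau$.

Call a partial transcript $z_1\cdots z_{p+1}$ *ready* if it ends with the last bit of $x$ or with one of the first $N-1$ answers. Call a ready transcript *fast* if, for every next address, the answer appears within $m$ more tokens.

Suppose $x$ has a fast transcript. Apply Lemma 1 to $z_1\cdots z_p$, where each list consists only of the query's highest-ranked record in that prefix. Write down $p$, the token $z_{p+1}$, and the list entries of the reachable queries, layer by layer in a canonical order.

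This description determines $x$. First, $p$ determines $A_0$, and $A_{\ell-1}$ together with the entries for layer $\ell$ determines $A_\ell$, so the description can be parsed. Next, for any address $a$, we can run the transformer on positions $p+1,\dots,p+m$. Each query is answered by comparing its list entry with the records computed so far in the window. This run prints $x_a$.

The number of descriptions is at most

$$\tau V\cdot\big((\tau V)^D\big)^{H(2mV)^D}\le(\tau V)^{2HD(2mV)^D}<2^N,$$

where the last step uses $m<g$. Hence some $x$ has no fast transcript. For this $x$, we can choose each of the $N$ addresses so that its answer takes at least $m+1\ge g$ tokens. This is a contradiction. ∎

For $L\ge2$ we have $H<D$, so $(2HD)^{1/D}\le3$ and

$$g\ge\frac1{6V}\left(\frac N{\log(N^2V)}\right)^{1/D}. \tag{1}$$

The overhead is $\Omega(g/\log N)$, which matches Theorem 1 up to polylogarithmic factors.

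**Corollary 2 (Threshold for polylogarithmic overhead).** *Fix $V\ge7$, and let $L\ge2$ and $H$ depend on $t$. If $D=\Omega(\log t/\log\log t)$, every interactive program can be simulated with polylogarithmic overhead. Conversely, polylogarithmic overhead on $\mathrm{Recall}_N$ requires $D=\Omega(\log t/\log\log t)$. In particular:*

1. *at fixed depth $L$, the threshold is $\Theta\big((\log t/\log\log t)^{1/(L-1)}\big)$ heads;*
2. *with one head, the threshold is $\log\log t-\log\log\log t\pm O(1)$ layers.*

*Proof.* The quantity $t^{1/D}$ is polylogarithmic exactly when $D=\Omega(\log t/\log\log t)$. Apply Theorem 1 and (1). ∎

**Remark 1 (Continuous CoT and hybrid models).** Suppose each position carries $\nu$ extra bits. These may be a soft token produced at the previous position, or the state of a recurrent layer placed below the attention layers. If we include these bits in the level-0 records and in the description of position $p+1$, the proof of Theorem 2 goes through with $V2^\nu$ in place of $V$. Under unique hard attention with fixed $L$, $H$, and $V$, either extension therefore needs $\nu\ge(\log t)/D-O(\log\log t)$ to reach polylogarithmic overhead.

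## 6 Lower Bounds for Pointer Chasing

We now remove the interaction. Let $N$ be a power of two. The input to $\mathrm{Chase}_{N,k}$ is

$$\mathrm{bits}(\pi(0))\ \cdots\ \mathrm{bits}(\pi(N-1))\ \ \mathrm{bits}(s)\ \ \mathrm{bits}(k),$$

where $\pi$ is a permutation of $\{0,\dots,N-1\}$ and every number has $\log N$ bits. The output is the last bit of $\pi^k(s)$. We call the first $N\log N$ positions the **table** and its $N$ entries **cells**. A Word RAM solves the problem in $O(k\log N)$ steps, so Theorem 1 gives a CoT of length $\tilde O\big(k(1+N^{1/D}/V)\big)$.

**Theorem 3 (Pointer-chasing lower bound).** *For every $L\ge2$ there is a constant $C$ such that the following holds for all sufficiently large $N$, all $H$ and $V$, and all $1\le k\le N/100$. Suppose*

$$g:=\frac{N^{1/D}}{V\log^CN}\ge1.$$

*If an $(L,H,V)$-UHAT solves $\mathrm{Chase}_{N,k}$ within $T$ CoT steps, with probability at least $2/3$ on every input, then*

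$$T\ge\min\Big\{kg,\ \frac N{\log^{CD}N}\Big\}.$$

We fix some notation for the proof. Set

$$\theta=(3/2)^{L-1},\qquad \Lambda=\log^{4\theta}N,\qquad C=12\theta+2,$$

so that $\log^CN=\Lambda^3\log^2N$. The hypothesis $g\ge1$ implies $H<D\le\log N$ and $V\le N$. We consider only records and queries whose mentioned positions are all at most $N^2$.

A **restriction** is a partial injection $\sigma$ on the cells. Its **completions** are the permutations that extend it. The **table answer** of a query $(q,\eta)$ is its highest-ranked record among those occurring at table positions no later than the position of $q$.

The proof uses two lemmas, both proved in App. C. The first is in the spirit of the restriction lemmas of Hahn (2020) and Amiri et al. (2025), which make each activation depend on few input bits. We need more: one restriction must handle all queries that any CoT could issue, must respect the permutation constraint, and must allow $H$ to grow. We obtain it by greedy covering rather than by random choice.

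**Lemma 2 (Making all queries local).** *There is a restriction $\sigma$ with $|\sigma|\le N/100$ under which every layer-$\ell$ query has:*

1. *a **shortlist** of at most $\frac12\Lambda^{(H+1)^{\ell-1}}$ records that contains its table answer under every completion;*
2. *a **support** of at most $\Lambda^{2D}$ cells, such that completions agreeing on the support give it the same table answer.*

The second lemma concerns algorithms that must say in advance where they will look.

**Lemma 3 (Chasing through announced sets).** *Let $1\le k\le N/100$, let $\sigma$ be a restriction with $|\sigma|\le N/100$, and let $s\notin\mathrm{dom}\,\sigma$. A deterministic algorithm adaptively reads at most $N/100$ cells of a uniformly random completion $\pi$, in phases $0,1,\dots,R$. At the start of each phase it announces a set of at most $N/4$ cells, and during that phase it reads only from this set. Suppose that the set for phase $0$ omits $s$ and that $R\le k/100$. Then the algorithm outputs the last bit of $\pi^k(s)$ with probability less than $0.6$.*

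*Proof of Theorem 3.* Suppose $T$ is smaller than both terms of the minimum. Take $\sigma$ from Lemma 2. We turn the transformer, with its random seeds fixed, into an algorithm of the kind in Lemma 3.

**The algorithm.** At most $T'=T+2\log N$ positions follow the table. The algorithm computes their records in order, layer by layer. To answer a query, it reads the query's support and thereby learns the table answer. It then compares that answer with the records it has already computed. Finally, it returns the transformer's output, or $0$ if there is none.

**Number of reads.** We have $N/\log^{CD}N=(gV)^D\ge1$, so $T'\le3\log N\cdot N/\log^{CD}N$. For large $N$, the number of reads is therefore at most

$$T'LH\Lambda^{2D}\le\frac{3LHN\log N}{\Lambda^{D}\log^{2D}N}\le\frac N{100}.$$

**Phases.** Cut the positions after the table into windows of length

$$m=\Big\lfloor\frac{N^{1/D}}{4V\Lambda^2}\Big\rfloor=\Big\lfloor\frac{g\Lambda\log^2N}{4}\Big\rfloor\ge g\Lambda\log N.$$

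All windows end before position $N^2$. Each window is one phase, so the last phase has index

$$R\le\frac{T'}m\le\frac{kg+2\log N}{g\Lambda\log N}\le\frac{3k}\Lambda\le\frac k{100}.$$

**Announced sets.** At the start of a window, give each query a list. It consists of the query's shortlist, together with its highest-ranked record among the earlier positions after the table, if there are any. The algorithm knows these lists without further reads. Since $m\ge\Lambda$, they satisfy the hypothesis of Lemma 1.

The algorithm announces the union of the supports of all reachable queries. By Lemma 1, this set contains every cell read during the window. Its size is at most

$$H(2mV)^D\Lambda^{2D}\le\frac{HN}{2^D}\le\frac{(D-1)N}{2^D}\le\frac N4.$$

**The start cell.** In the first window, the lists are just the shortlists. The set announced in phase $0$ thus depends neither on $s$ nor on the seeds. Choose $s$ outside this set and outside $\mathrm{dom}\,\sigma$.

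By Lemma 3, for every choice of seeds the transformer is correct on less than a $0.6$ fraction of the completions. Averaging over the seeds contradicts the assumed success probability. ∎

**Corollary 3 (CoT complexity of pointer chasing).** *Fix $L\ge2$, $H\ge1$, and $V\ge7$. For $1\le k\le N/100$, the least number of CoT steps in which an $(L,H,V)$-UHAT solves $\mathrm{Chase}_{N,k}$ is*

$$\tilde\Theta\big(\min\{kN^{1/D},\,N\}\big).$$

*Proof.* Given Theorems 1 and 3, it remains to show that $\tilde O(N)$ steps suffice. When the embedding may store the wiring, the gates of App. A evaluate any Boolean circuit with four tokens per gate. So it is enough to give a circuit of size $\tilde O(N)$.

To compute $\pi\circ\pi'$, sort the pairs $(\pi'(x),x)$ by first entry, replace the first entry $y$ of the $y$-th pair by $\pi(y)$, and sort by second entry. Batcher's (1968) network sorts with $O(N\log^2N)$ comparators. Repeated squaring gives $\pi^k$ after $O(\log k)$ compositions, and a multiplexer selects the entry for $s$. ∎

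Thus, up to polylogarithmic factors, such a transformer can do no better than to write out rulers for every pointer or to process the entire table.

**Remark 2 (Running times above $n$).** Theorem 3 concerns algorithms that run in less than linear time, whereas Theorem 2 reaches $t\ge n$ through interaction. Having both at once would be a breakthrough in circuit complexity. By the circuit evaluation just used, an $n^{1+\varepsilon}$ lower bound in our model for a linear-time decision problem would give a superlinear circuit lower bound for a language in $\mathsf P$.

## 7 Conclusion

Unique hard attention does not by itself provide random access. With $L$ layers, $H$ heads, and a vocabulary of size $V$, an access to one of $S$ cells costs about $S^{1/(H+1)^{L-1}}/V$ tokens. Doubling the vocabulary halves this cost. Over a fixed vocabulary, adding a layer takes its $(H+1)$-th root. Additional width and precision do not change the exponent. In particular, the UHAT simulations of Y. Li et al. (2026) and Brösamle (2026) had to let the number of heads or layers grow, although much slower growth would have sufficed for polylogarithmic overhead.

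## Limitations

Our lower bounds use the fact that each head returns one position. They do not apply to averaging or softmax attention, which includes the fixed-width models of Y. Li et al. (2026). Theorem 3 assumes fixed depth and a start cell given after the table. The construction of Theorem 1 is non-uniform, and our bounds leave polylogarithmic gaps. Finally, the results are asymptotic. Deployed models have very large $D$, so the lower bounds constrain them only if few heads and layers take part in forming an address.

## A Proof of the Simulation Result

*Proof of Theorem 1.*

**Parameters.** Let $D'=\min\{D,\lceil\log S\rceil\}$ and $b=\big\lceil\lceil\log S\rceil/D'\big\rceil$. Then $D'b=O(w)$ and $2^b=O(S^{1/D})$. Let $v\le b$ be the largest integer with $2^{v+1}+5\le V$, and put $B=2^{b-v}$. Either $v=b$ or $2^v\ge V/14$, so

$$B=O(1+S^{1/D}/V).$$

Pad each address to $D'b$ bits and split it into digits $(d_r,y_r)$ for $0\le r<D'$, where $0\le d_r<B$ and $0\le y_r<2^v$. The tokens in use are the numbers $0,\dots,2^{v+1}-1$, the output delimiter, the end marker, $\mathtt{?}$, $\mathtt{out}_0$, and $\mathtt{out}_1$.

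**Heads.** Each head has a binary query $\mathbf q$ and a binary key $\mathbf k$ of length $O(w)$. Its score is

$$-\mathbf q^\top(\mathbf 1-\mathbf k)-(\mathbf 1-\mathbf q)^\top\mathbf k.$$

Every term of this dot product is $0$ or $-1$. Even under saturation, the score is therefore $0$ on a match and negative otherwise. The value includes the key, so a miss can be detected. Each head thus returns the value at the rightmost exact match, and we treat a miss as the value $0$.

**Gates.** A **gate** applies a function to the tokens at two earlier positions, its **sources**. It occupies four positions.

1. The first position fetches the first source and emits it.
2. The second position holds that token, fetches the second source, and emits the function value.
3. The third position holds this value, the **result**, and by default emits $0$.
4. The fourth position holds the **reply**, which is thus $0$ by default, and emits $0$.

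Fetching is done by one head in layer $L$, described below.

**Rounds.** One step of $M$ is a round with five sections of gates.

1. *Controller.* Evaluate the controller, taking its inputs from the previous round. For each bit index $j<w$ and each $\beta\in\{0,1\}$, also compute a flag $F_{j,\beta}$ stating that this step writes a word whose $j$-th bit is $\beta$. For interactive programs, one further gate has result $\mathtt{out}_\beta$ if the step prints $\beta$. Another has result $\mathtt{?}$ if the step requests a bit, and its reply is an input to the next round's controller. Both have result $0$ otherwise.
2. *Rulers.* For $r=D'-1,\dots,0$, in this order, do the following. Compute the token $2^v+y_r$ by starting from $1$ and shifting in $v$ bits. Copy it to the root of a complete binary tree of gates with $B$ leaves. A child copies its parent if the relevant bit of $d_r$ points to it, and has result $0$ otherwise. Leaf $d_r$ then has result $2^v+y_r$, and all other leaves have result $0$.
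3. *Write slots.* For each $(j,\beta,d)$ with $d<B$, one gate copies leaf $d$ of ruler $0$ if $F_{j,\beta}=1$, and has result $0$ otherwise.
4. *Read slots.* For each $(j,d)$, one gate copies leaf $d$ of ruler $0$. If its result is nonzero, its reply will be bit $j$ of the addressed cell.
5. *Collection.* For each $j$, a chain of OR gates combines the replies of the read slots $(j,d)$. The results form the word read.

This is $O(\kappa+D'(v+B)+wB)=O(\kappa+wB)$ gates. Pad the index ranges, the section lengths, and the number of sections to powers of two, so that every index is a bit field of the position. The round length $P$ is still $O(\kappa+wB)$.

After the input, the model emits zeros up to the next multiple of $P$, followed by a full round of zeros. That round supplies the initial state. Then come $t$ rounds, during which a halted controller idles. For a decision program, the model finally emits the delimiter, fetches and emits the answer bit, and emits the end marker. The total number of generated tokens is $O(tP)$.

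**Assembling the address in layers $1,\dots,L-1$.** A **marker of rank $r\ge1$** is the result position of a leaf of ruler $r$ that holds a nonzero token. A **marker of rank $0$** is the result position of a slot that holds a nonzero token. A marker of rank $r$ obtains $d_r$ from its position and $y_r$ from its token. Each round has exactly one marker of each rank $r\ge1$. These appear in decreasing order of rank, before all markers of rank $0$.

In layer $\ell<L$, a marker uses its rank as its key, and all other positions use a dummy key. Head $\eta$ of a marker of rank $r$ queries the rank $r+\eta(H+1)^{\ell-1}$, and is ignored if this rank is at least $D'$. The rightmost match lies in the current round. The marker adds the digits known at that match to its own.

By induction, after layer $\ell$ a marker of rank $r$ knows every digit whose index lies in $[r,\ r+(H+1)^\ell)$. Since $D'\le(H+1)^{L-1}$, every marker of rank $0$ knows the full address $a$ after layer $L-1$.

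**Fetching and reading in layer $L$.** One head uses the following keys and values.

| Position | Key | Value |
|---|---|---|
| Input position holding cell $a$ | $(\mathtt{mem},a,0)$ | its token |
| Marker of write slot $(j,\beta,d)$, with address $a$ | $(\mathtt{mem},a,j)$ | $\beta$ |
| Any other position $i$ | $(\mathtt{pos},i)$ | its token |

A position that fetches source $i$ uses the query $(\mathtt{pos},i)$. Input positions and write slots are never sources, so the fetch succeeds. (To evaluate a plain circuit, as in Corollary 3, key the input positions by position as well.)

The marker of read slot $(j,d)$ uses the query $(\mathtt{mem},a,j)$ and emits the returned bit. Every write sets all $w$ bits of its cell, so the rightmost match gives bit $j$ of the latest write to $a$. If there has been no such write, the head returns the input bit when $a<n$ and $j=0$, and returns $0$ otherwise. This is the initial content of the cell. By induction, each round carries out one step of $M$.

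**The feed-forward maps.** The role and the sources of a position can be computed from its binary code. This requires only bit-field extraction, addition, comparison, and lookup tables with $\mathrm{poly}(w)$ entries, such as the wiring of the controller. Each of these operations has constant-depth, unbounded fan-in circuits of size $\mathrm{poly}(w)$. So do the gate functions, the detection of misses, and the merging of digits, which involves fewer than $D'$ heads.

Such circuits become ReLU networks through $\neg x=1-x$ and $\bigvee_ix_i=1-\mathrm{ReLU}(1-\sum_ix_i)$. Both identities remain exact under saturation. The output layer selects the token whose code matches the computed one, using the same score as the heads. ∎

## B Proof of the Reachability Lemma

*Proof of Lemma 1.* We show by induction that the level-$\ell$ record of every window position lies in $A_\ell$. This is clear for $\ell=0$. In layer $\ell$, a head at a window position selects either a window record or its highest-ranked prefix record. The former lies in $A_{\ell-1}$, and the latter is on the query's list. Hence the new record lies in $A_\ell$, and only reachable queries are issued.

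For the count, let $X_\ell=(2mV)^{(H+1)^\ell}$. Then $|A_0|=X_0/2$, and lists in layer $\ell$ have size at most $X_{\ell-1}/2$. Inductively,

$$|A_\ell|\le\tfrac12X_{\ell-1}\cdot X_{\ell-1}^H=\tfrac12X_\ell.$$

Since $X_\ell\ge2X_{\ell-1}$, the number of reachable queries is

$$H\sum_{\ell<L}|A_\ell|\le HX_{L-1}=H(2mV)^D.\qquad∎$$

## C Proofs of Pointer-Chasing Results

*Proof of Lemma 2.* We build $\sigma$ in $L$ stages, starting from the empty restriction. Let $\mu=400LD\log N$.

**Invariant.** After stage $\ell$, we have a set $\mathcal C_\ell$ of at most $\rho_\ell N$ level-$\ell$ records positioned in the table, with two properties.

- Under every completion, the level-$\ell$ record of each table position lies in $\mathcal C_\ell$.
- Each $\alpha\in\mathcal C_\ell$ has a *witness set* of at most $c_\ell$ cells. Completions that agree on this set agree on whether $\alpha$ occurs.

Both properties survive any extension of $\sigma$. For $\ell=0$, take all pairs of a table position and a bit, so that $\rho_0=2\log N$ and $c_0=1$.

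**Stage $\ell$.** Write $\rho=\rho_{\ell-1}$ and $c=c_{\ell-1}$, and set $r=r_\ell=\mu c\rho$. Call a record in $\mathcal C_{\ell-1}$ *live* if it occurs under some completion of the current $\sigma$. A live record is *eligible* for a layer-$\ell$ query $(q,\eta)$ if its position is no later than that of $q$. The query's current shortlist consists of its $r$ highest-ranked eligible records, or of all eligible records if there are fewer. The query is *settled* if, under every completion, some record on its shortlist occurs.

We make two observations.

- *A settled query stays settled when $\sigma$ is extended.* Take any remaining completion. A record from the old shortlist occurs under it, so that record is still live. Since the live set only shrinks, the record is still among the top $r$.
- *An unsettled query has exactly $r$ records on its shortlist.* Otherwise the shortlist contains every eligible record, including whichever one occurs at position $1$.

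There are at most $\rho N$ live records. So if any query is unsettled, then $r\le\rho N$, and some live record $\alpha$ lies on the shortlists of at least a fraction $r/(\rho N)=\mu c/N$ of the unsettled queries. Choose a completion under which $\alpha$ occurs, and extend $\sigma$ by that completion's values on the witness set of $\alpha$. The result is still a partial injection. Now $\alpha$ occurs under every completion, so all of these queries become settled.

Repeat this until every query is settled. The layer has at most $H(N^2V)^D\le N^{4D}$ queries. If any repetition is needed, then $\mu c\le N$, and the number of repetitions is at most

$$\frac N{\mu c}\,4D\ln N+1\le\frac N{\mu c}\,4D\log N.$$

Each repetition fixes at most $c$ cells. The stage therefore fixes at most $4DN\log N/\mu=N/(100L)$ cells, and all stages together fix at most $N/100$.

**Shortlists and supports.** Freeze the layer-$\ell$ shortlists at the end of the stage. Under any completion, the table answer is eligible and ranks at least as high as some shortlisted record that occurs. It is therefore the highest-ranked shortlisted record that occurs. Define the support to be the union of the witness sets of the shortlisted records. It has at most $rc\le r^2$ cells, and it determines the table answer. These conclusions survive later extensions of $\sigma$.

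**Restoring the invariant.** Let $\mathcal C_\ell$ consist of all tuples $(q,\alpha_1,\dots,\alpha_H)$ with $q\in\mathcal C_{\ell-1}$ and with each $\alpha_\eta$ on the shortlist of $(q,\eta)$. Such a tuple occurs exactly when $q$ occurs and each $\alpha_\eta$ is the table answer of $(q,\eta)$. We may thus take

$$\rho_\ell=\rho r^H,\qquad c_\ell=c(1+Hr).$$

**Sizes.** It follows that $r_{\ell+1}=r_\ell^{H+1}(1+Hr_\ell)\le(H+1)r_\ell^{H+2}$, and hence $2r_{\ell+1}\le(2r_\ell)^{H+2}$. Also, $2r_1=1600LD\log^2N\le\log^4N$ for large $N$. Using $H+2\le\frac32(H+1)$, we get for all $\ell\le L$

$$2r_\ell\le(\log^4N)^{(H+2)^{\ell-1}}\le\Lambda^{(H+1)^{\ell-1}}.$$

This is the claimed bound on shortlists. Supports have size at most $r_\ell^2\le\Lambda^{2D}$. ∎

*Proof of Lemma 3.* At any moment, let $\sigma'$ be the restriction consisting of $\sigma$ and the cells read so far. Conditioned on the history, $\pi$ is a uniformly random completion of $\sigma'$. The graph of $\sigma'$ partitions the cells into cycles and $N-|\sigma'|\ge0.98N$ directed paths, some of which are single cells.

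Initially $s$ lies on a path. Call the last cell of this path the *frontier*, and call the number of edges from $s$ to the frontier the *distance*. At the start, the frontier is $s$ and the distance is $0$. Both change only when the frontier itself is read.

**One frontier read.** The value read is the first cell of a uniformly random path. If this is the path containing $s$, we say that the path *closes*, and we stop counting frontier reads. This has probability at most $1/(0.98N)$. Otherwise, the frontier moves to the last cell of the chosen path, and the distance grows by the number of cells on that path. Conditioned on the history:

- the expected growth of the distance is at most $N/(0.98N)\le2$;
- the new frontier lies in the announced set with probability at most $(N/4)/(0.98N)\le1/2$.

**All phases.** Once the frontier leaves the announced set, it cannot be read again in that phase. Each phase thus has at most $2$ frontier reads in expectation, and phase $0$ has none. The expected total is at most $2R\le k/50$.

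The expected final distance is therefore at most $k/25$. By Markov's inequality, the distance reaches $k$ with probability at most $0.04$. The path closes with probability at most $(k/50)/(0.98N)<0.001$.

**The answer remains hidden.** Condition on a complete history in which neither event happens. The algorithm's output is now fixed. Continue reading the frontier until the distance reaches $k$ or the path closes. This takes at most $k$ reads, and each chooses among at least $0.97N$ paths. The path thus closes with probability at most $k/(0.97N)<0.011$.

If the path does not close, then $\pi^k(s)$ lies on one of the other paths present when the algorithm stopped. Let $u$ be a cell lying $j$ edges from the start of such a path. Then $\pi^k(s)=u$ requires that a read made at distance exactly $k-j-1$ chooses this path. The distance strictly increases, so there is at most one such read. Hence this event has probability at most $1/(0.97N)$.

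Exactly $N/2$ cells have a last bit equal to the algorithm's output. Its overall success probability is therefore at most

$$0.04+0.001+0.011+\frac{N/2}{0.97N}<0.6.\qquad∎$$
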